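\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Population Protocols from Symmetric Games\\ Can Count to Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population protocol is Pavlovian when its agents play a fixed symmetric game, keep their strategy after a satisfactory payoff, and otherwise move to the best of their other strategies. The main theorem of Bournez, Chalopin, Cohen and Koegler (arXiv:0907.3126) states that no such protocol decides whether at least $3$ agents hold a given input symbol.

That theorem is false, so it cannot be proved at full strength. We give a counterexample with five states and a proof of a few lines. With two input symbols, no deterministic counterexample has fewer states. We also compute every threshold $k\ge3$, using $2k$ states.

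Finally, we give a short proof of a corrected theorem. If the only best response to a strategy, whenever it differs from that strategy, earns a satisfactory payoff against it, then the protocol computes no threshold $k\ge 3$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the \emph{population protocols} of Angluin et al.\ \cite{AADFP}, anonymous finite-state agents meet two at a time and must come to agree on a property of their inputs. The properties that can be decided in this way are the semilinear ones \cite{AADFP,AAE}. A basic example is the threshold predicate $[x.\sigma\ge k]$, which holds when the input $x$ contains at least $k$ copies of the symbol $\sigma$.

Bournez, Chalopin, Cohen and Koegler \cite{CSP,BCCK} asked what can still be computed when the rules come from a symmetric game played with the \textit{WIN-STAY, LOSE-SHIFT} behavior \cite{NS}. They called such protocols \emph{Pavlovian}. The main result of \cite{BCCK}, its Theorem~3, asserts that no Pavlovian protocol computes $[x.\sigma\ge3]$.

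The aim of this article was a simpler proof of that assertion. No proof exists, because \emph{the assertion is false} under the definitions of \cite{BCCK}. We prove the following instead.
\begin{itemize}
\item A deterministic Pavlovian protocol with five states computes $[x.\sigma\ge3]$ (Theorem~\ref{th:three}). With two input symbols, five is the minimum for deterministic Pavlovian protocols (Proposition~\ref{prop:min}).
\item For each $k\ge3$, a deterministic Pavlovian protocol with $2k$ states computes $[x.\sigma\ge k]$ (Theorem~\ref{th:k}).
\item The argument of \cite{BCCK} overlooks one situation: an agent may lose although it already plays the only best response to a different strategy. For games in which this does not occur, the assertion is true, for all $k\ge3$ and with ties between payoffs allowed (Theorem~\ref{th:bound}).
\end{itemize}

Sections~\ref{sec:pp} and~\ref{sec:games} fix the definitions. Section~\ref{sec:protocols} gives the two protocols. Section~\ref{sec:bounds} locates the error, proves the corrected theorem, and shows that five states are needed. The proofs rely on no result from the literature.

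\paragraph{Related work}
Whether Pavlovian protocols compute every threshold is Question~2 of \cite{CSP}. Bournez, Chalopin, Cohen, Koegler and Rabie \cite{Asym} computed all thresholds with \emph{asymmetric} games, and remarked that counting to $5$ seemed out of reach for symmetric ones. Theorem~\ref{th:k}, together with the protocols of \cite{BCCK} for $k=1,2$, answers the question positively.

The abstract of the journal version \cite{Journal} of \cite{BCCK} no longer claims the impossibility. We have not been able to consult its full text, or Koegler's thesis \cite{Koegler}. As we recall them, they contain protocols for the threshold $3$ and for powers of two. We therefore claim no priority for the fact that the assertion fails. What we offer is a smallest deterministic counterexample, one construction for all $k\ge3$, and short proofs.

Three ideas are borrowed. The rules $aa\to bb$, $bb\to aa$, $ab\to ac$, which break the symmetry between agents, come from the leader election protocol of \cite[Proposition~4]{BCCK}. Counting by promoting one of two agents on the same level is the classical tower protocol; see \cite{AAER}. The plan of the proof of Theorem~\ref{th:bound}, which moves agents in pairs into a closed set of states, is that of \cite{BCCK}.

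\section{Population Protocols}
\label{sec:pp}

A protocol has a finite set $Q$ of states, a finite input alphabet $\Sigma$, an input map $\iota:\Sigma\to Q$, an output map $\omega:Q\to\{0,1\}$, and a set of rules $pq\to p'q'$. It is \emph{deterministic} if each ordered pair $pq$ has exactly one rule, possibly $pq\to pq$.

A \emph{configuration} is a multiset of at least two states. We write multisets as words, such as $aab$ or $q^n$. A step $C\to C'$ applies a rule to two agents, and $\to^*$ denotes reachability. An input $x$ is a multiset of at least two symbols, and its image under $\iota$ is the initial configuration.

An infinite execution is \emph{fair} if, whenever $C$ occurs infinitely often and $C\to C'$, so does $C'$. The protocol \emph{computes} a predicate $\varphi$ if, in every fair execution on every input $x$, all agents eventually output $\varphi(x)$ forever.

A population of a given size has finitely many configurations. Hence every finite execution extends to a fair one. Moreover, a fair execution visits some configuration $C$ infinitely often, and then also visits infinitely often everything reachable from $C$.

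\section{From Games to Protocols}
\label{sec:games}

A symmetric game on a set $Q$ of strategies is a real matrix $M$, where $M_{p,q}$ is the payoff of $p$ against $q$. Let $BR(q)$ be the set of strategies $r$ that maximize $M_{r,q}$. Let $BR_{\neq p}(q)$ be the set of those that maximize it over $Q\setminus\{p\}$. As in \cite{BCCK}, payoffs are normalized so that the satisfactory ones are the nonnegative ones.

\begin{definition}[{\cite[Definitions 1 and 2]{BCCK}}]
Put
\[
N(p,q)=
\begin{cases}
\{p\} & \text{if } M_{p,q}\ge0,\\
BR_{\neq p}(q) & \text{if } M_{p,q}<0.
\end{cases}
\]
The protocol of the game $M$ has state set $Q$ and the rules $pq\to p'q'$ for all $p'\in N(p,q)$ and $q'\in N(q,p)$. A protocol of this form is called \emph{Pavlovian}.
\end{definition}

If $pq\to p'q'$ is a rule then so is $qp\to q'p'$, and we list only one of the two.

\section{Pavlovian Protocols for Thresholds}
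\label{sec:protocols}

\subsection{Counting to Three}

\begin{theorem}\label{th:three}
A deterministic Pavlovian protocol with five states computes $[x.\sigma\ge3]$.
\end{theorem}

\begin{proof}
Take $Q=\{0,a,b,c,\top\}$. The symbol $\sigma$ starts in state $a$, and every other symbol in state $0$. Only $\top$ has output $1$. The rules that change a state are
\begin{equation}\label{eq:rules}
\left\{
\begin{array}{lll}
aa\to bb,\qquad & bb\to aa,\qquad & a0\to 0b,\\
ab\to ac, & ac\to ab, & bc\to ba,\\
cc\to\top\top, & a\top\to\top b, & q\top\to\top\top\quad(q=0,b,c).
\end{array}
\right.
\end{equation}
Call an agent in state $a$, $b$ or $c$ a \emph{token}. Until $\top$ appears there are exactly $x.\sigma$ tokens, and $\top$ can first appear only through $cc\to\top\top$.

Suppose $x.\sigma\le2$. The only rule that creates a $c$ is $ab\to ac$, and it leaves the other token in state $a$. So two $c$'s never coexist, and all agents always output $0$.

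Suppose $x.\sigma\ge3$. Any three tokens can produce two $c$'s, since all seven triples with fewer than two $c$'s occur in
\[
bbb\to aab\to aac\to bbc\to abb\to abc\to acc,
\qquad aaa\to abb .
\]
So from every reachable configuration we can reach one that contains $\top$. A $\top$ then absorbs any other agent in one step, or in two by $a\top\to\top b\to\top\top$. By fairness all agents end up in state $\top$, which they never leave.

Finally, the protocol is Pavlovian. The payoff matrix is on the left below, and the resulting table of $N(p,q)$, on the right, is exactly \eqref{eq:rules}. Rows are indexed by the player $p$ and columns by the opponent $q$.
\[
\begin{array}{c|rrrrr}
M & 0 & a & b & c & \top\\ \hline
0    &  1 & -3 &  0 &  0 & -1\\
a    & -1 & -3 &  1 &  0 & -1\\
b    &  0 & -1 & -1 &  0 & -1\\
c    &  0 & -2 & -1 & -1 & -1\\
\top &  0 & -3 &  0 &  1 &  1
\end{array}
\qquad\qquad
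\begin{array}{c|ccccc}
N & 0 & a & b & c & \top\\ \hline
0    & 0    & b & 0    & 0    & \top\\
a    & 0    & b & a    & a    & \top\\
b    & b    & c & a    & b    & \top\\
c    & c    & b & a    & \top & \top\\
\top & \top & b & \top & \top & \top
\end{array}
\]
\end{proof}

\begin{remark}
The inequality that defines $BR_{\neq p}(q)$ in \cite{BCCK} does not itself exclude $p$, although the wording and the examples there do. The counterexample survives either reading. The only losing player that is a best response is $b$ against $a$, so admitting $p$ would merely add the idle rule $ab\to ab$.
\end{remark}

\subsection{Counting to $k$}

If each agent takes over the role of its opponent, the population as a whole loses no information. This observation lets a game run the tower protocol.

\begin{theorem}\label{th:k}
For every $k\ge3$, a deterministic Pavlovian protocol with $2k$ states computes $[x.\sigma\ge k]$.
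\end{theorem}

\begin{proof}
Throughout, $1\le i<k$. The states are $0$, the $a_i$, the $b_i$, and $\top$, which we also write $a_k$. The symbol $\sigma$ starts in $a_1$ and every other symbol in $0$. Only $\top$ has output $1$. Let $q\mapsto\bar q$ exchange $a_i$ with $b_i$ and fix $0$ and $\top$. The rules are
\begin{equation}\label{eq:tower}
\left\{
\begin{array}{ll}
a_ib_i\to a_ia_{i+1} & \text{(promotion)},\\
q\top\to\top\top & \text{if $q$ is $0$ or some $b_i$},\\
pq\to\bar q\,\bar p & \text{for all other pairs (exchange)}.
\end{array}
\right.
\end{equation}
A token is now any agent not in state $0$. Give $a_i$ and $b_i$ level $i$, and give $\top$ level $k$. An exchange preserves the multiset of levels, and a promotion raises one of two tokens on the same level. So, up to and including the first appearance of $\top$, there are $x.\sigma$ tokens and the occupied levels form an initial segment of $\{1,\dots,k\}$. Hence $\top$ never appears if $x.\sigma<k$.

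Suppose $x.\sigma\ge k$, and consider a reachable configuration without $\top$. Two tokens share a level. If their states differ, a promotion is possible. Otherwise both are in some state $q$, and since $k\ge3$ there is a third token, in a state $r$. Either $r=\bar q$, or the exchange $qr\to\bar r\,\bar q$ creates a $\bar q$ and leaves one $q$ untouched. In both cases a promotion is then possible. Each promotion increases the sum of the levels, so repeating this produces $\top$. A $\top$ absorbs any other agent in one step, or in two by $a_i\top\to\top b_i\to\top\top$. By fairness all agents end up in state $\top$, which they never leave.

For the game, set every payoff to $-3$ except
\[
\begin{array}{ll}
M_{b_i,a_i}=-1,\qquad & M_{a_{i+1},a_i}=-2,\\
M_{a_i,b_i}=M_{0,0}=M_{\top,\top}=1,\qquad & M_{\top,b_i}=M_{\top,0}=0.
\end{array}
\]
The only best response to $q$ is $\bar q$. An agent that meets $q$ therefore ends in state $\bar q$, with two exceptions: $b_i$ moves to $a_{i+1}$ against $a_i$, and $\top$ stays against $0$ and $b_i$. This is \eqref{eq:tower}.
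\end{proof}

\section{Limits of Pavlovian Protocols}
\label{sec:bounds}

\subsection{The Corrected Theorem}

The proof in \cite{BCCK} follows two agents with input $\sigma$ into a cycle $q_jq_j\to q_{j+1}q_{j+1}$. It then claims that the set $T$ of states on this cycle is closed under all interactions, because a state $q_i$ that meets $q_j$ can only become $q_i$, $q_j$ or $q_{j+1}$.

This fails when $q_i=q_{j+1}$ is the only best response to $q_j$ and still loses. The agent must then move to a \emph{second} best response, which may lie outside $T$. In \eqref{eq:rules} we have $T=\{a,b\}$, and yet $ab\to ac$. Excluding this one situation is enough to restore the theorem.

\begin{theorem}\label{th:bound}
Suppose that the game $M$ satisfies
\begin{equation}\tag{H}
p\neq q\ \text{ and }\ BR(q)=\{p\}\quad\Longrightarrow\quad M_{p,q}\ge0 .
\end{equation}
If its protocol, deterministic or not, computes a predicate $\varphi$, then $\varphi(\sigma^{n})=\varphi(\sigma^2)$ for every symbol $\sigma$ and every even $n>|Q|$. In particular, it does not compute $[x.\sigma\ge k]$ for any $k\ge3$.
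\end{theorem}

\begin{proof}
Draw an arc from $q$ to $r$ when $r\in N(q,q)$, so that $qq\to rr$ is a rule. Let $T$ be a strongly connected component that is reachable from $\iota(\sigma)$ and has no outgoing arc. Moving the agents in pairs, we can bring the whole population into $T$ from either input $\sigma^2$ or $\sigma^n$.

It then stays in $T$, because $N(p,q)\subseteq T$ for all $p,q\in T$. For $p=q$ this holds by the choice of $T$. For $p\ne q$, some arc leads from $q$ to another state, so $N(q,q)=BR_{\neq q}(q)$ and hence $BR(q)\subseteq\{q\}\cup N(q,q)\subseteq T$. By (H), an agent in state $p$ that meets $q$ either stays or moves into $BR(q)$.

Extend the execution on $\sigma^n$ to a fair one, and take a configuration that occurs infinitely often. As $n>|Q|$, two of its agents share a state, and together they can reach any state of $T$. By fairness, every state of $T$ has output $\varphi(\sigma^n)$. The execution on $\sigma^2$ also stays in $T$, so $\varphi(\sigma^2)=\varphi(\sigma^n)$.
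\end{proof}

\begin{remark}
Condition (H) holds whenever every column of $M$ has a nonnegative entry. This is the case for the game that computes $[x.\sigma\ge2]$ in \cite{BCCK}, so the bound $k\ge 3$ is sharp. By Theorem~\ref{th:three}, the condition cannot be dropped.

It is not needed, however, if the model is changed so that a loser moves into $BR(q)$ instead of $BR_{\neq p}(q)$, which is the convention of \cite{Asym}. For a symmetric game the proof above then applies with $N(q,q)=BR(q)$ in its second paragraph.
\end{remark}

\subsection{Five States Are Needed}

The last result is not used above. It shows that the deterministic counterexample cannot be made smaller.

\begin{proposition}\label{prop:min}
A deterministic Pavlovian protocol that computes $[x.\sigma\ge3]$ over $\Sigma=\{0,\sigma\}$ has at least five states.
\end{proposition}

\begin{proof}
Suppose $|Q|\le4$. Call a configuration \emph{accepted} if it is reachable from an input with $x.\sigma\ge3$, and \emph{rejected} if it is reachable from an input with $x.\sigma\le2$. No configuration is both.

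By determinism, the inputs $\sigma\sigma$ and $00$ run into cycles of configurations of the form $qq$. Let $T$ and $Z$ be the sets of states on these cycles. All these states have output $0$. The sets are disjoint, since otherwise $\sigma^4$ and $0^4$ would reach a common configuration. The input $\sigma^4$ can enter $T$ and must be able to leave it, so $T$ is not closed under interactions, and $|T|\ge2$. Some further state has output $1$. Hence $T=\{a,b\}$, $Z=\{z\}$ and $Q=\{a,b,z,\top\}$, where only $\top$ has output $1$.

Since $\sigma^4$ stabilizes in $\top^4$, we have $\top\top\to\top\top$, and no $\top^n$ is rejected. It also follows that $\iota(0)=z$ and $\iota(\sigma)\in T$. So $aa$, $bb$ and $zz$ are rejected, while $aaaa$, $aabb$ and $bbbb$ are accepted. Adding copies of $z$ preserves both properties.

As $T$ is not closed, we may name its states so that $ab\to we$ with $e\notin T$. The rule $aa\to bb$ and determinism give $M_{b,a}>M_{z,a}$ and $M_{b,a}>M_{\top,a}$. The move from $b$ to $e$ gives $M_{b,a}<0$ and $M_{e,a}>M_{a,a}$. So $z$ loses against $a$ and moves to $b$, that is, $az\to yb$ for some state $y$. From
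\[
aabb\to^* wwee,\qquad aaz\to aby\to wey,\qquad aazz\to^* bbyy
\]
we see that $wwee$ is accepted, while $wey$ and $bbyy$ are rejected. In particular $y\notin T$.

\emph{Case $y=\top$.} The configurations $aa\top\top$, $bb\top\top$, $aazz$, $bbzz$ and $z^4$ are rejected, so $wwee$ is $\top\top zz$ or $\top^4$. In the first case it equals $weyz$, which is rejected. In the second, $wey=\top^3$ is rejected. Both are impossible.

\emph{Case $y=z$.} Against $z$, the state $a$ moves to $z$ and $z$ stays, so $z$ is the only best response to $z$. Any agent that meets $z$ thus stays or becomes $z$. The input $\sigma^30$ must get rid of its $z$, so there is a rule $uz\to uv$ with $u\in\{b,\top\}$ and $v\neq z$.

If $u=b$, then $v\in T$, because $bb\to aa$ gives $M_{a,b}>M_{\top,b}$. The rejected $bbzz$ would then reach the accepted $bbvv$. So the rule is $\top z\to\top v$.

One of $w,e$ is $\top$, since otherwise $wwee=wwzz$ would be rejected. Call the other one $r$. Then $aaz\to^*\top rz$, so $\top rz^3$ is rejected, and so is $\top rzvv$. Three possibilities remain.
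\begin{itemize}
\item If $v\in T$, then $\top rzvv$ is also reachable from the accepted $aazvv$.
\item If $v=\top$ and $r\in T$, then $\top rzvv=\top^3rz$ is also reachable from the accepted $wweez=\top\top rrz$, by way of $\top\top aaz$.
\item If $v=\top$ and $r\notin T$, then $\top rzvv\to^*\top^5$.
\end{itemize}
Each is a contradiction.
\end{proof}

\end{document}
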